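\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{set}[thm]{Setting}

\newcommand{\vip}{\vskip.2cm}
\newcommand{\e}{{\varepsilon}}
\newcommand{\rr}{{\mathbb{R}}}
\newcommand{\zz}{{\mathbb{Z}}}
\newcommand{\XX}{{\mathbb{X}}}
\newcommand{\YY}{{\mathbb{Y}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{{\rm Var}\,}
\newcommand{\KL}{{\rm KL}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ii}{{\rm i}}
\newcommand{\ind}{{\bf 1}}

\begin{document}

\title[Empirical optimal transport in high dimension]
{Empirical optimal transport in high dimension: a deterministic equivalent and the exact constants}
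\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For arbitrary probability measures, we show that the expected transport cost between two $N$-samples,
or between one sample and a fixed measure, is described by a deterministic linear program, with a
non asymptotic error controlled by a density of $4$-cycles. For measures with independent coordinates
and for Gaussian measures, we deduce the expansion of the expected cost down to its constant term,
for all large $N$ that are at most exponential in the dimension.
\end{abstract}

\subjclass[2020]{60D05, 60F25, 49Q22, 90C27}
\keywords{Empirical measure, Optimal transportation, High dimension, Cavity method}
\maketitle

\section{Introduction}
Let $\mu$ and $\nu$ be two probability measures on $\rr^d$, possibly equal, and let $\mu_N$ and $\nu_N$
be the empirical measures of two independent $N$-samples with laws $\mu$ and $\nu$. For a cost function $c$,
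we set
$$
\cT_c(\mu,\nu)=\inf\Big\{\int c\,\dd\Pi : \Pi\in\cH(\mu,\nu)\Big\},
$$
where $\cH(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$. We write $\cT_2$ when $c$ is the squared
Euclidean distance. We want to compute $\E[\cT_c(\mu_N,\nu)]$ and $\E[\cT_c(\mu_N,\nu_N)]$ when $d$ is large.

\vip
The rates of convergence are known from Dudley \cite{d}, Ajtai-Koml\'os-Tusn\'ady \cite{akt},
Dereich-Scheutzow-Schottstedt \cite{dss} and Fournier-Guillin \cite{fg}. Fournier \cite{f} obtained explicit
constants, bounded in $d$, and compared them to a nearest neighbor lower bound due to Pag\`es.
A constant factor separates the two. Moreover, in high dimension such bounds only concern huge samples: in
\cite[Table 1]{f}, the bound for $d=100$ exceeds the diameter of the support when $N\leq 10^{29}$.

\vip
More precise results exist in three situations. When $d$ is fixed and $N\to\infty$, there are limit
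theorems with non explicit constants, see \cite{dss}, Barthe-Bordenave \cite{bb}, Goldman-Trevisan \cite{gt}
and, recently, Xu \cite{x} and Huesmann-Wachtel \cite{hw}. Talagrand \cite{t} found the constant of the uniform
law up to a factor $1+O(d^{-1}\log d)$, and Houdayer-Boutet de Monvel-Martin \cite{hbm} predicted the
next term. When the $N^2$ costs are i.i.d., so that there is no geometry, the value is given by the
cavity equation of M\'ezard-Parisi \cite{mp}, as proved by Aldous \cite{a} and W\"astlund \cite{w}.
Finally, for product measures and $N=e^{Rd}$, the leading order is a rate-distortion function, see
Saldi-Linder-Y\"uksel \cite{sly}. In the related problem of lossy coding, the next term is of order $\log d$,
see Zhang-Yang-Wei \cite{zyw}.

\vip
Our first result, Theorem \ref{mr}, holds for all $\mu$, $\nu$, $N$ and all bounded costs. It compares the
expected cost to a linear program: a transport problem with a capacity constraint, in the sense of
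Korman-McCann \cite{km}, in which the points carry exponentially distributed masses. Up to $O(N^{-1/2})$,
this program is always a lower bound. It is sharp as soon as the useful pairs form few cycles of length four,
which is how the dimension enters. No homogeneity or regularity is required.

\vip
Our second result, Theorem \ref{prod}, solves the program for measures with independent coordinates.
Let $\gamma$ be Euler's constant. We find that replacing $\mu$ by $\mu_N$ has the same effect on the
cost as imposing that the coupling be smaller than $e^{\gamma-1}N\mu\otimes\nu$, and that replacing both
measures has the same effect as imposing that it be smaller than $e^{2\gamma-2}N\mu\otimes\nu$. These two
constants depend neither on the measures nor on the cost. We also obtain explicit formulas. For example,
if $\mu=\cN(0,I_d)$ and $\rho=(1-N^{-2/d})^{1/2}$, then for any fixed $R>0$, as $N\to\infty$ with $N\leq e^{Rd}$,
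\begin{equation}\label{ex}
\E[\cT_2(\mu_N,\mu)]=2d(1-\rho)+\frac{2(1-\rho^2)}{\rho}
\Big[\frac12\log\frac{2\pi d\rho^2}{1+\rho^2}+\Delta_*(\rho)-\gamma+o(1)\Big],
\end{equation}
with the elementary function $\Delta_*$ defined in \eqref{dstar}. For two samples, $-\gamma$ becomes $1-2\gamma$.

\vip
Several ideas come from earlier works. Partial matchings are used as in \cite{w}. We decorrelate the cavity
fields by a small random perturbation, in the spirit of Montanari \cite{m}, and then apply the method of
Chen \cite{c}. Our lower bound combines an inequality of Shapley \cite{s} with graph lifts, which
Csikv\'ari \cite{cs} used to compare bipartite graphs to trees. To our knowledge, the linear program is new.

\section{Main results}
\subsection{Basic notation}
We allow $\mu$ and $\nu$ to live on any Polish spaces $\XX$ and $\YY$. All functions are measurable.
We set $P=\mu\otimes\nu$ and, for any real $M\geq1$,
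$$
\cC_M(c)=\inf\Big\{\int c\,\dd\Pi : \Pi\in\cH(\mu,\nu),\ \Pi\leq MP\Big\}.
$$
We treat three quantities together, indexed by the number $j$ of samples:
$$
\cE_N^{(0)}(c)=\cC_N(c),\qquad \cE_N^{(1)}(c)=\E[\cT_c(\mu_N,\nu)],\qquad \cE_N^{(2)}(c)=\E[\cT_c(\mu_N,\nu_N)].
$$
When $j=0$, $N$ need not be an integer. We denote by $\KL$ the relative entropy.

\subsection{The linear program}
Let $X\sim\mu$, $Y\sim\nu$, $\xi$ and $\zeta$ be independent. If $j=0$, we take $\xi=\zeta=1$. If $j=1$,
we take $\xi=1$ and $\zeta$ exponential with mean $1$. If $j=2$, both are exponential with mean $1$.
For $c:\XX\times\YY\to[0,1]$ and $N>0$, we define
\begin{equation}\label{LP}
\cL_N^{(j)}(c)=\min\Big\{N\E[c(X,Y)\chi]+1-N\E[\chi]\ :\ N\E[\chi|X,\xi]\leq\xi,\ \ N\E[\chi|Y,\zeta]\leq\zeta\Big\},
\end{equation}
the minimum being over the functions $\chi=\chi(X,\xi,Y,\zeta)$ with values in $[0,1]$.
Thus $N\chi$ is the density of a partial transport plan, the point $(x,\xi)$ has mass $\xi$, and the mass which is
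not transported pays the maximal cost $1$.

\subsection{Main result}
We put $A(x,y)=\ind_{\{c(x,y)<1\}}$ and say that $x$ and $y$ are neighbors if $A(x,y)=1$.
With $(X',Y')$ an independent copy of $(X,Y)$, let $V\geq1$ and $Q>0$ be any numbers such that
\begin{gather*}
N\sup_x\E[A(x,Y)]\leq V,\qquad N\sup_y\E[A(X,y)]\leq V,\\
N^3\,\E[A(X,Y)A(X',Y)A(X,Y')A(X',Y')]\leq Q.
\end{gather*}
They bound the mean number of neighbors of a sample point and of $4$-cycles through it.

\begin{thm}\label{mr}
There is a universal constant $C$ such that for all $\mu$, $\nu$, all $c:\XX\times\YY\to[0,1]$ and all $N\geq1$,
\begin{align*}
\hbox{(i)}&\qquad -\frac1{\sqrt N}\leq\E[\cT_c(\mu_N,\nu)]-\cL_N^{(1)}(c)\leq\frac1{\sqrt N}+Q^{1/2},\\
\hbox{(ii)}&\qquad -\frac2{\sqrt N}\leq\E[\cT_c(\mu_N,\nu_N)]-\cL_N^{(2)}(c)\leq\frac2{\sqrt N}+CV^2Q^{1/24}.
\end{align*}
\end{thm}

\subsection{Independent coordinates}
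We say that a cost $c_1$ is non lattice for $\mu_1\otimes\nu_1$ if there is no $h>0$ such that
$\Box c_1=c_1(x,y)-c_1(x',y)-c_1(x,y')+c_1(x',y')$ belongs to $h\zz$ for $(\mu_1\otimes\nu_1)^{\otimes2}$-almost
all $(x,y,x',y')$. An example is $|x-y|^p$, $p>0$, for the uniform law on $[0,1]^2$.

\begin{set}\label{sss}
We fix $\theta_0>0$ and a triple $(\mu_1,\nu_1,c_1)$ such that either

(a) $c_1$ is bounded and non lattice for $\mu_1\otimes\nu_1$, or

(b) $\mu_1=\nu_1=\cN(0,1)$ and $c_1(x,y)=(x-y)^2$.

\noindent For $d\geq1$ and $a_1,\dots,a_d>0$, we take $\mu=\mu_1^{\otimes d}$, $\nu=\nu_1^{\otimes d}$ and
$c(x,y)=\sum_{i=1}^da_ic_1(x_i,y_i)$. We consider $\theta>0$ such that $\theta\max_ia_i\leq\theta_0$.
\end{set}

Let $\Pi=e^\iota P$ be the entropic coupling, i.e. the element of $\cH(\mu,\nu)$ for which $\iota+\theta c$
is the sum of a function of $x$ and a function of $y$, see Nutz \cite{n}. We set $I=\int\iota\,\dd\Pi$ and write
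$$
\iota(x,y)=I+u(x)+v(y)+\iota^\circ(x,y),\qquad \sigma^2=\int(\iota^\circ)^2\dd\Pi,
$$
where $u,v$ are centered and where, under $\Pi$, the conditional means of $\iota^\circ$ given $x$ and given $y$
vanish. Since $\Pi$ is a product, all these objects are sums over the coordinates. Finally,
\begin{equation}\label{Delta}
\Delta=\min_{\Pi'\in\cH(\mu,\nu)}\Big\{\KL(\Pi'|\Pi)+\int\frac{(u+v)^2}{2\sigma^2}\dd\Pi'\Big\},
\qquad\hbox{so that}\qquad 0\leq\Delta\leq\int\frac{(u+v)^2}{2\sigma^2}\dd\Pi.
\end{equation}

\begin{thm}\label{prod}
We adopt Setting \ref{sss} and assume that $|I-\log N|\leq1$. For $j=0,1,2$,
$$
\cE_N^{(j)}(c)=\int c\,\dd\Pi+\frac1\theta\Big[I-\log N+\frac12\log(2\pi\sigma^2)+\Delta+j(1-\gamma)-1+o(1)\Big],
$$
where $o(1)\to0$ as $N\to\infty$, uniformly in $d$, $a_1,\dots,a_d$ and $\theta$. In particular, if $I=\log N$,
$$
\E[\cT_c(\mu_N,\nu)]=\cC_{e^{\gamma-1}N}(c)+o(1/\theta)\qquad\hbox{and}\qquad
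\E[\cT_c(\mu_N,\nu_N)]=\cC_{e^{2\gamma-2}N}(c)+o(1/\theta).
$$
\end{thm}

\subsection{Gaussian measures}
We get the bias of the empirical quadratic cost between any two nondegenerate Gaussian measures. For
$\rho\in[0,1)$, we set
\begin{equation}\label{dstar}
\Delta_*(\rho)=\frac12\log\frac{1-\rho^4}{1-r^2}+\frac r{1+r},\qquad\hbox{where $r\in[0,1)$ solves}\quad
\frac r{1-r^2}=\frac{\rho^2}{2(1-\rho^2)}.
\end{equation}

\begin{cor}\label{gauss}
Fix $\rho_0<1$. Let $\mu,\nu$ be Gaussian measures on $\rr^d$ with invertible covariances $\Sigma,\Sigma'$, and let
$a_1,\dots,a_d$ be the singular values of $\Sigma^{1/2}(\Sigma')^{1/2}$. Define $\theta>0$ and
$\rho_i\in(0,1)$ by $\rho_i/(1-\rho_i^2)=2\theta a_i$ and $\prod_i(1-\rho_i^2)=N^{-2}$.
As $N\to\infty$, uniformly under the condition $\max_i\rho_i\leq\rho_0$,
$$
\E[\cT_2(\mu_N,\nu)]=\cT_2(\mu,\nu)+2\sum_{i=1}^da_i(1-\rho_i)
+\frac1\theta\Big[\frac12\log\Big(\sum_{i=1}^d\frac{2\pi\rho_i^2}{1+\rho_i^2}\Big)+\Delta-\gamma+o(1)\Big].
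$$
The same holds for $\E[\cT_2(\mu_N,\nu_N)]$ with $1-2\gamma$ instead of $-\gamma$. We have
$0\leq\Delta\leq\max_i\rho_i^2/2$, and $\Delta=\Delta_*(\rho_1)+o(1)$ if the $a_i$ are all equal.
\end{cor}

\subsection{Comments}
A general cost is brought to the framework of Theorem \ref{mr} by subtracting a function of $x$ and a
function of $y$, which only shifts the expected cost, and then truncating. This is done in Section \ref{concprod}.
We need there to take for $V$ a small power of $N$, so that it matters that the error is polynomial in $V$ and $Q$.

\vip
Here is a case without independence. Let $\mu,\nu$ have densities bounded by $D$ on $\rr^d$, and let
$c(x,y)=1\land(|x-y|/r)^p$ for any norm. We may take $V=1\lor(ND\,{\rm vol}\,B(0,r))$ and $Q=(16/27)^{d/2}V^3$,
by the inequality $\|\varphi*\varphi\|_2^2\leq(16/27)^{d/2}\|\varphi\|_{4/3}^4$ of Beckner \cite{be}.

\vip
Taking $f=0$ in \eqref{dual1} below gives the (Poissonized) nearest neighbor bound discussed in
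\cite[Section 2.7]{f}. Thus, when $Q$ is small, all that this bound misses is a deterministic weight $f(x)$
on the sample points.

\vip
By Lemma \ref{one}, $\Delta\leq C(\log N)\max_ia_i^2/\sum_ia_i^2$. With equal weights, $\Delta$ may therefore be
dropped when $\log N=o(d)$. For the uniform law on $[0,1]^d$ with $c(x,y)=\sum_i|x_i-y_i|^p$, or for the standard
Gaussian law, any range $N\leq e^{Rd}$ is covered by choosing $\theta_0$ large.

\vip
We do not obtain a rate for the term $o(1)$ in Theorem \ref{prod}, and we did not try to optimize the exponents
in Theorem \ref{mr}-(ii).

\subsection{Plan of the paper}
Theorem \ref{mr}-(i) is proved in Section \ref{onesample}. In Section \ref{cavity} we establish an approximate
cavity equation, from which we deduce Theorem \ref{mr}-(ii) in Section \ref{conctwo}. Section \ref{entropic}
contains a local limit theorem for the entropic coupling. We prove Theorem \ref{prod} in Section \ref{concprod} and
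Corollary \ref{gauss} in Section \ref{concgauss}.

\section{Duality and the case of one sample}\label{onesample}

In Sections \ref{onesample}-\ref{conctwo}, we set $W=1-c$ and $\Lambda_n=1-\cL_n^{(j)}(c)$, and $C$ is a universal
constant.

\begin{lem}\label{dual}
For all $n>0$,
\begin{equation}\label{dual0}
\Lambda_n=\min_{F,G\geq0}\E\Big[\xi F+\zeta G+n\big(W(X,Y)-F-G\big)_+\Big],
\end{equation}
where $F=F(X,\xi)$ and $G=G(Y,\zeta)$, and there is a minimizer with values in $[0,1]$. Moreover,
$0\leq\cC_N(c)-\cL_N^{(0)}(c)\leq N^{-1/2}$ for all $N\geq1$.
\end{lem}

\begin{proof}
We have $\Lambda_n=\max_\chi\inf_{F,G}\E[nW\chi+F(\xi-n\chi)+G(\zeta-n\chi)]$, with $F,G$ nonnegative and bounded.
Since $\chi$ ranges over a weakly compact convex subset of $L^2$, the minimax theorem gives \eqref{dual0} with an
infimum. Replacing $F,G$ by $F\land1,G\land1$ does not increase the functional. It is convex and continuous on
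$L^2$, so the infimum is attained.

Clearly $\cL_N^{(0)}(c)\leq\cC_N(c)$. Conversely, multiply an optimal partial plan by $1-N^{-1/2}$. The remaining
marginals have densities at most $1$ and a common mass $q\geq N^{-1/2}$. Their product divided by $q$ has density
at most $\sqrt N$. Adding it, we get a coupling smaller than $NP$ with cost at most $\cL_N^{(0)}(c)+N^{-1/2}$.
\end{proof}

Let $\omega$ be a Poisson process with finite intensity $m$, whose points are counted with multiplicity. Put
$D_z\Phi(\omega)=\Phi(\omega+z)-\Phi(\omega)$. We will use, see Last-Penrose \cite[Chapters 4, 18, 19]{lp}, the Mecke
formula $\E[\sum_{z\in\omega}\varphi(z,\omega-z)]=\int\E[\varphi(z,\omega)]m(\dd z)$, the Poincar\'e inequality
$\Var\Phi\leq\int\E[(D_z\Phi)^2]m(\dd z)$, and the fact that the derivative of $\E[\Phi]$, when $m$ moves in the
direction $m'$, is $\int\E[D_z\Phi]m'(\dd z)$. Expanding the square and using the Mecke formula, we also have, for
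bounded $\varphi$,
\begin{align}
\E\Big[\Big(\sum_{z\in\omega}\varphi(z,\omega-z)-\int\varphi(z,\omega)m(\dd z)\Big)^2\Big]
&=\E\int\varphi^2\dd m+\E\iint D_{z'}\varphi(z)D_z\varphi(z')\,m(\dd z)m(\dd z')\notag\\
&\leq\E\int\varphi^2\dd m+\E\iint(D_{z'}\varphi(z))^2m(\dd z)m(\dd z').\label{sko}
\end{align}

\begin{proof}[Proof of Theorem \ref{mr}-(i)]
Let $\omega$ be a Poisson process with intensity $N\mu$. Let $M_1(\omega)$ be the supremum of the integral of $W$ over the
measures with marginals smaller than $N^{-1}\sum_{x\in\omega}\delta_x$ and $\nu$. Adding a point changes $M_1$ by
at most $1/N$, and $M_1=1-\cT_c(\mu_N,\nu)$ for an $N$-sample. Since $\E|\#\omega-N|\leq\sqrt N$, it suffices to
show that $0\leq\Lambda_N-\E[M_1]\leq Q^{1/2}$.

\vip
{\it Step 1.} Fix $F=f(X)$ in \eqref{dual0} and put $\psi_y(t)=N\mu(W(\cdot,y)-f>t)$. The minimum over $G\geq0$
of $\zeta G+\int_G^\infty\psi_y$ is $\int_0^\infty\zeta\land\psi_y(t)\,\dd t$, whose mean is
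$\int_0^\infty(1-e^{-\psi_y(t)})\dd t$. Hence, with $\max\emptyset=0$,
\begin{equation}\label{dual1}
\Lambda_N=\min_{0\leq f\leq1}\Big\{\int f\dd\mu+\int\E\Big[\max_{x\in\omega}\big(W(x,y)-f(x)\big)_+\Big]\nu(\dd y)\Big\}.
\end{equation}
For $x\in\omega$ we have $W(x,y)\leq f(x)+\max_{x'\in\omega}(W(x',y)-f(x'))_+$, so that $\E[M_1]\leq\Lambda_N$.

\vip
{\it Step 2.} We call rule a family $p(x|y,\omega)\geq0$ such that $\sum_{x\in\omega}p(x|y,\omega)\leq1$, which
vanishes unless $x$ is a neighbor of $y$, and which depends on $\omega$ only through the neighbors of $y$. We
introduce its gain and the load of $x$:
$$
g_p=\E\int\sum_{x\in\omega}W(x,y)p(x|y,\omega)\nu(\dd y),\qquad L_p(x,\omega)=N\int p(x|y,\omega+x)\nu(\dd y).
$$
By the Mecke formula, the expression minimized in \eqref{dual1} is $\sup_p\{g_p+\int f(1-\E[L_p])\dd\mu\}$.
The rules form a convex set, so the minimax theorem gives $\Lambda_N=\sup_p\{g_p-\int(\E[L_p]-1)_+\dd\mu\}$.
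On the other hand, sending $y$ to $x$ with probability $p(x|y,\omega)$ and discarding the mass in excess shows that
$\E[M_1]\geq g_p-\int\E[(L_p-1)_+]\dd\mu$. Thus $\Lambda_N-\E[M_1]\leq\sup_p(\int\Var L_p\,\dd\mu)^{1/2}$.
Finally, $|D_{x'}L_p(x,\omega)|\leq N\int A(x,y)A(x',y)\nu(\dd y)$, whence $\int\Var L_p\,\dd\mu\leq Q$ by the
Poincar\'e inequality.
\end{proof}

\section{An approximate cavity equation}\label{cavity}

We extend $W$ and $A$ to symmetric functions on $(\XX\sqcup\YY)^2$, vanishing when both points are on the same
side. We assume that $Q\leq1$ and set $\eta=Q^{1/8}$. We fix a real $n\in(0,N]$ and put $m=n(\mu+\nu)$.

\vip
Each point receives a reward $s$, which is $0$ with probability $1-\eta$ and uniform on $(0,1)$ otherwise. Let
$\bar m$ be the product of $m$ and of the law of $s$, and let $\omega$ be a Poisson process of points $z=(x,s)$ with
intensity $\bar m$. The value of a partial bipartite matching is the sum of the weights $W$ of its edges and of
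the rewards of the unmatched points. We call $M(\omega)$ the maximal value and introduce the cavity field
$H_x(\omega)=D_{(x,0)}M(\omega)\in[0,1]$. Distinguishing the possible partners of a new point, we see that
\begin{equation}\label{rec}
D_{(x,s)}M=s\lor H_x\qquad\hbox{and}\qquad
H_x(\omega)=\max_{z=(y,s)\in\omega}\big(W(x,y)-s\lor H_y(\omega-z)\big)_+.
\end{equation}

\begin{prop}\label{cav}
With $\psi_x(t)=\int\PP(H_y<W(x,y)-t)\,m(\dd y)$, it holds that
$$
\int\!\!\int_0^1\big|\PP(H_x\leq t)-e^{-\psi_x(t)}\big|\,\dd t\,m(\dd x)\leq CnVQ^{1/8}.
$$
\end{prop}

We start with two classical facts, the second of which is due to Shapley \cite{s}.

\begin{lem}\label{path}
(a) There are optimal matchings of $\omega$ and $\omega+z$ whose sets of unmatched points differ by one point.

(b) If $z_1,\dots,z_k$ are on the same side, $M(\omega+z_1+\dots+z_k)-M(\omega)\leq\sum_{i=1}^kD_{z_i}M(\omega)$.
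\end{lem}

\begin{proof}
Take optimal matchings before and after the addition. Their symmetric difference consists of disjoint alternating
paths and cycles, and we regard an unmatched new point as a path of length $0$. Each new point is the end of a path.
A path joining two new points would have odd length, which is impossible if they are on the same side. The increase
of $M$ is the sum of the gains obtained by switching the old matching along each component. This gain is at
most $0$ for a component with no new point, and at most $D_{z_i}M(\omega)$ for that of $z_i$, whence (b). When $k=1$,
switching along the path of $z$ alone thus gives an optimal matching, whence (a).
\end{proof}

\begin{proof}[Proof of Proposition \ref{cav}]
For $z=(x,s)$ with $s\in\rr$, put $h(z,\omega)=\ind_{\{H_x(\omega)<s\}}$, which vanishes if $s\leq0$.

\vip
{\it Step 1: influences.} Almost surely, no $z=(x,s)\in\omega$ with $s>0$ satisfies $s=H_x(\omega-z)$. Hence
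$U(\omega)=\{z\in\omega:h(z,\omega-z)=1\}$ is, for every optimal matching, the set of unmatched points with
positive reward. By Lemma \ref{path}-(a), $U(\omega+z')$ and $U(\omega)$ differ by at most one point for almost all
$(z',\omega)$. Since $\bar m$ has mass $2n$, the Mecke formula gives
\begin{equation}\label{infl}
\iint\E|D_{z'}h(z)|\,\bar m(\dd z)\bar m(\dd z')\leq2n,\qquad\hbox{that is}\qquad
\iint\E|D_{z'}H_y|\,m(\dd y)\bar m(\dd z')\leq\frac{2n}\eta.
\end{equation}

{\it Step 2: covariances.} Let $|g|\leq1$. The variance of $\sum_{z\in U(\omega)}g(z)$ is at most $2n$ by the
Poincar\'e inequality. By \eqref{sko} and \eqref{infl}, this sum is at distance at most $2\sqrt n$ in $L^2$ from
$\int gh\,\dd\bar m$. Therefore
$$
\Var\Big(\int\!\!\int_0^1g(y,s)h((y,s),\omega)\,\dd s\,m(\dd y)\Big)\leq\frac{12n}{\eta^2}.
$$
We apply this to $g=h(\cdot,\omega')-\E[h(\cdot,\omega)]$, where $\omega'$ is an independent copy of $\omega$, and
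average over $\omega'$. The covariance $\kappa(z,z')$ of $h(z,\omega)$ and $h(z',\omega)$ thus satisfies
\begin{equation}\label{cov}
\|\kappa\|^2_{L^2((m\otimes\dd s)^{\otimes2})}\leq12n/\eta^2.
\end{equation}
We will pair \eqref{infl} and \eqref{cov} with $B(y,y')=\int A(x,y)A(x,y')m(\dd x)$, for which
$\|B\|_{L^2(m^{\otimes2})}^2\leq2nQ$.

\vip
{\it Step 3: concentration.} Let $Z_{x,t}=\int h((y,W(x,y)-t),\omega)m(\dd y)$ for $t\geq0$. It has mean $\psi_x(t)$, takes
values in $[0,V]$ and is nonincreasing in $t$. Hence $Z'_{x,t}=\eta^{-1}\int_t^{t+\eta}Z_{x,r}\dd r$ satisfies
$\int_0^1|Z_{x,t}-Z'_{x,t}|\dd t\leq\eta V$. Next, by Fubini's theorem,
$$
\int_0^1\Var Z'_{x,t}\,\dd t\leq\frac1\eta\iint A(x,y)A(x,y')\int_0^1\!\!\int_0^1|\kappa((y,s),(y',s'))|\,
\dd s\,\dd s'\,m(\dd y)m(\dd y').
$$
The integral of this in $m(\dd x)$ is at most $\eta^{-1}\|B\|_2\|\kappa\|_2\leq5nQ^{1/2}/\eta^2$. By the
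Cauchy-Schwarz inequality,
\begin{equation}\label{conc}
\int\!\!\int_0^1\E|Z_{x,t}-\psi_x(t)|\,\dd t\,m(\dd x)\leq4n\eta V+4nQ^{1/4}/\eta.
\end{equation}

{\it Step 4: Poisson approximation.} Fix $x$ and $t\in[0,1]$, and write $\psi=\psi_x(t)$. For $z=(y,s)$, put
$b(z,\omega)=\ind_{\{s\lor H_y(\omega)<W(x,y)-t\}}$. By \eqref{rec}, $H_x\leq t$ if and only if
$\Theta=\sum_{z\in\omega}b(z,\omega-z)$ vanishes. Let $\phi(0)=0$ and $\phi(k+1)=\int_0^1r^ke^{-\psi r}\dd r\in[0,1]$,
so that $\psi\phi(k+1)-k\phi(k)=\ind_{\{k=0\}}-e^{-\psi}$. We have
$$
\E[\Theta\phi(\Theta)]=\int\E\big[b(z,\omega)\phi(\Theta(\omega+z))\big]\bar m(\dd z),
$$
and $\Theta(\omega+z)=\Theta(\omega)+1+\sum_{z'\in\omega}D_zb(z',\omega-z')$ when $b(z,\omega)=1$. Since moreover
$|\int b\,\dd\bar m-Z_{x,t}|\leq\eta V$, we find
$$
\big|\PP(H_x\leq t)-e^{-\psi}\big|\leq\E|Z_{x,t}-\psi|+\eta V+\iint A(x,y)\E|D_zb(z')|\,\bar m(\dd z)\bar m(\dd z').
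$$
For $z'=(y',s')$, we have $\int_0^1|D_zb(z')|\dd t\leq A(x,y')|D_zH_{y'}|$. As $|D_zH_{y'}|\leq1$, the integral of the
last term in $\dd t\,m(\dd x)$ is at most $\|B\|_2(2n/\eta)^{1/2}\leq2n(Q/\eta)^{1/2}$ by \eqref{infl}.
We conclude using \eqref{conc} and $\eta=Q^{1/8}$.
\end{proof}

\section{Conclusion for two samples}\label{conctwo}

Here $j=2$. We call $M_2$ the maximal weight of a matching, without rewards, in a Poisson process with intensity
$N(\mu+\nu)$.

\begin{prop}\label{poi}
It holds that $|N^{-1}\E[M_2]-\Lambda_N|\leq CV^2Q^{1/24}$.
\end{prop}

\begin{proof}
Both terms belong to $[0,1]$, so we may assume that $Q\leq1$. We set $\delta=Q^{1/24}$ and $\e=V^2\delta^2$.

\vip
{\it Step 1: breaking ties.} We give each point an additional mark $\alpha$, uniform on $[0,1]$. We replace the
weights by $(W(x,y)-\delta\{k\alpha\alpha'\})_+$, where $\{\cdot\}$ is the fractional part and $k=Q^{-1/4}$.
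The numbers $V$ and $Q$ remain admissible. Let $\Psi(n)=\E[M]$ in the model of Section \ref{cavity} with these
weights. Then
\begin{equation}\label{pert}
|\Psi(N)-\E[M_2]|\leq(\delta+2\eta)N\leq3\delta N.
\end{equation}
Fix $n\in(0,N]$ and let $p_x(t)=\int_0^1\PP(H_{(x,\alpha)}\leq t)\dd\alpha$. For any family $(p_y)$ of distribution
functions of laws on $[0,1]$, and for $t\geq0$, we put
$$
(\cK p)_x(t)=\int\!\!\int_0^1p_y(W(x,y)-\delta r-t)\,\dd r\,m(\dd y).
$$
If $g:[0,1]^2\to[0,1]$ is monotone in its second variable, then
$$
\Big\|\int_0^1g(\alpha',\{k\alpha\alpha'\})\dd\alpha'-\iint g\Big\|_{L^2(\dd\alpha)}
\leq\sum_{l\neq0}\frac1{|l|}\frac1{\sqrt{|l|k}}\leq CQ^{1/8}.
$$
Indeed, the $l$-th Fourier coefficient of $g(\alpha',\cdot)$ is bounded by $1/|l|$, and the kernel
$e^{2\pi\ii lk\alpha\alpha'}$ has norm at most $(|l|k)^{-1/2}$ on $L^2([0,1])$ by the Plancherel identity.
We use this with $g(\alpha',r)=\PP(H_{(y,\alpha')}<W(x,y)-\delta r-t)$. Proposition \ref{cav} then gives
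\begin{equation}\label{cav2}
\int\!\!\int_0^1|p_x(t)-\tilde p_x(t)|\,\dd t\,(\mu+\nu)(\dd x)\leq CV\delta^3,\qquad\hbox{where}\quad
\psi=\cK p\quad\hbox{and}\quad\tilde p_x(t)=e^{-\psi_x(t)}\ind_{\{t\geq0\}}.
\end{equation}
Setting $\tilde\psi=\cK\tilde p$, we have
$\|\tilde\psi_x-\psi_x\|_\infty\leq\delta^{-1}\int A(x,y)\|p_y-\tilde p_y\|_{L^1}m(\dd y)$, whence
\begin{equation}\label{unif}
\int\|\tilde\psi_x-\psi_x\|_\infty(\mu+\nu)(\dd x)\leq C\e.
\end{equation}

{\it Step 2: an almost optimal pair.} Let $W'=W(X,Y)-\delta\Upsilon$, with $\Upsilon$ uniform on $[0,1]$ and
independent of $(X,Y,\xi,\zeta)$. Define $\Lambda'_n$ by \eqref{dual0} with $W'$ instead of $W(X,Y)$. Shifting $F$ by
$\delta$ shows that $|\Lambda_n'-\Lambda_n|\leq\delta$.

The function $\psi_x$ is continuous, nonincreasing and vanishes at $1$. Hence
$q(x,\xi)=\inf\{t\geq0:\psi_x(t)\leq\xi\}$ has distribution function $\tilde p_x$, and $\xi-\psi_x(q(x,\xi))$ is
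nonnegative and vanishes unless $q(x,\xi)=0$. We put
$$
F_0=q(X,\xi),\qquad G_0=q(Y,\zeta),\qquad a=\E[\xi F_0+\zeta G_0],\qquad b=\E[(W'-F_0-G_0)_+]\leq V/N.
$$
With $\chi=\ind_{\{W'>F_0+G_0\}}$, we have $n\E[\chi|X,\xi]=\tilde\psi_X(F_0)$ and
$n\E[\chi|Y,\zeta]=\tilde\psi_Y(G_0)$. Thus for any $F,G$ with values in $[0,1]$, using that
$(W'-F-G)_+\geq\chi(W'-F-G)$,
\begin{align*}
&\E[\xi F+\zeta G+n(W'-F-G)_+]-(a+nb)\\
&\hskip2cm\geq\E\big[(F-F_0)(\xi-\tilde\psi_X(F_0))+(G-G_0)(\zeta-\tilde\psi_Y(G_0))\big].
\end{align*}
The right-hand side would be nonnegative with $\psi$ instead of $\tilde\psi$. By \eqref{unif},
\begin{equation}\label{opt}
a+nb\leq\Lambda_n'+C\e.
\end{equation}

{\it Step 3: the derivative.} By \eqref{rec} and \eqref{cav2}, $|\Psi'(n)-\E[F_0+G_0]|\leq2\eta+CV\delta^3$. Next,
$$
\E[\xi q(x,\xi)]=\int_0^1\E[\xi\ind_{\{\xi<\psi_x(t)\}}]\dd t=\E[q(x,\xi)]-\int_0^1\psi_x(t)\tilde p_x(t)\dd t.
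$$
Moreover $\E\int_0^1\tilde\psi_X(t)\tilde p_X(t)\dd t=n\int_0^1\PP(F_0\leq t<W'-G_0)\dd t=nb$, and likewise with $Y$.
Using \eqref{unif} again,
\begin{equation}\label{der}
|\Psi'(n)-(a+2nb)|\leq C\e.
\end{equation}

{\it Step 4.} Put $\Phi(n)=n\Lambda_n'$. Since $\Lambda_n'\leq1$ is nondecreasing and $\Lambda'_n/n$ is nonincreasing,
$\Phi$ is $2$-Lipschitz. So is $\Psi$, and both vanish at $0$. For all $n'\geq0$, we have $\Phi(n')\leq n'a+(n')^2b$.
Taking $n'=n\pm\delta N$ and using \eqref{opt} and \eqref{der}, we find, for $n\in[\delta N,N]$,
$$
\frac{\Phi(n+\delta N)-\Phi(n)}{\delta N}-\delta V-\frac{C\e}\delta\leq\Psi'(n)\leq
\frac{\Phi(n)-\Phi(n-\delta N)}{\delta N}+\delta V+\frac{C\e}\delta.
$$
Integrating in $n$ gives $|\Psi(N)-\Phi(N)|\leq CNV^2\delta$. We conclude with \eqref{pert}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mr}-(ii)]
For two $N$-samples, the maximal weight of a matching is $N(1-\cT_c(\mu_N,\nu_N))$ by Birkhoff's theorem. Adding a
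point changes it by at most $1$. Hence $|1-N^{-1}\E[M_2]-\cE_N^{(2)}(c)|\leq2N^{-1/2}$, and the upper bound follows
from Proposition \ref{poi}. It remains to prove that $\E[M_2]\leq N\Lambda_N$, whatever $V$ and $Q$.

\vip
Let $k$ be a prime number. We consider the lifted problem with sample size $kN$, where each point has two additional
independent marks $\alpha,i$, uniform on $\zz/k\zz$, and where the weights are
$$
\hat W((x,\alpha,i),(y,\alpha',i'))=W(x,y)\ind_{\{i+i'=\alpha\alpha'\}}.
$$
We may take $\hat V=N$. We may take $\hat Q=2N^3/k$, because three of the four equations along a $4$-cycle hold
with probability $k^{-3}$ given the marks $\alpha$, and the last one then reads
$(\alpha_1-\alpha_2)(\alpha_1'-\alpha_2')=0$. Choosing in \eqref{dual0} functions that ignore the new marks shows that
$\hat\Lambda_{kN}\leq\Lambda_N$. By Proposition \ref{poi},
$\E[\hat M_2]\leq kN(\Lambda_N+CN^2(2N^3/k)^{1/24})$.

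\vip
For $t\in[0,1]$, we superpose two independent processes. The first is the Poisson process of the lifted problem,
with its intensity multiplied by $t$. For the second, we take a Poisson process with intensity $(1-t)N(\mu+\nu)$, with
uniform marks $\alpha$, and replace each $(x,\alpha)$ by the $k$ points $(x,\alpha,i)$. By Lemma \ref{path}-(b), the
derivative in $t$ of the expected maximal weight is nonnegative. At $t=1$, this expectation is $\E[\hat M_2]$. At $t=0$,
it is at least $k\E[M_2]$, because each edge of a matching lifts to $k$ disjoint edges of the same weight.
Hence $k\E[M_2]\leq\E[\hat M_2]$, and we let $k\to\infty$.
\end{proof}

\section{Precise study of the entropic coupling}\label{entropic}

We now adopt the assumptions of Theorem \ref{prod}, with $N$ large. The constants $C$ and $\e>0$ may change from line to
line. Unless otherwise stated, they depend only on $(\mu_1,\nu_1,c_1,\theta_0)$.

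\vip
Let $P_1=\mu_1\otimes\nu_1$. Let $\Pi_t=k_tP_1$ be the entropic coupling for $tc_1$, in a version such that $k_t$ has
integral $1$ in each variable at every value of the other. We write $\iota_t=\log k_t$, and
$I_t,u_t,v_t,\iota^\circ_t,\sigma_t$ for the associated objects. Let $K_t:L^2(\nu_1)\to L^2(\mu_1)$ be the operator with
kernel $k_t$, and let $\Pi_t^{(3)}$ be the coupling whose density is the kernel of $K_tK_t^*K_t$. We have
$\Pi=\bigotimes_i\Pi_{t_i}$, where $t_i=\theta a_i$.

\begin{lem}\label{one}
The following points hold for all $t\in(0,\theta_0]$.

(a) $\int k_t^{2+\e}\dd P_1\leq C$ and $\int\exp(\e|\iota_t|/t+\e(|u_t|+|v_t|)/t^2)\dd P_1\leq C$.

(b) $I_t$ and $\sigma_t^2$ belong to $[\e t^2,Ct^2]$, and $-\int\iota_t\dd P_1\leq Ct^2$.

(c) $K_t$ has norm at most $1-\e$ on centered functions, and $\int\iota_t\dd\Pi_t^{(3)}\leq(1-\e)I_t$.

(d) $\int\varphi(x)\psi(y)\dd\Pi_t\geq(\int\varphi^\e\dd\mu_1\int\psi^\e\dd\nu_1)^{1/\e}$ for all $\varphi,\psi\geq0$.

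(e) There is a product set $O$ of positive measure, not depending on $t$, on which $k_t\geq\e$, and such that $c_1$ is
bounded on $O$ and non lattice for $P_1(\cdot|O)$.
\end{lem}

\begin{proof}
Note first that $\int\iota_t\dd\Pi_t^{(3)}\leq\KL(\Pi_t^{(3)}|P_1)$, the difference being $\KL(\Pi_t^{(3)}|\Pi_t)$.

\vip
{\it The bounded case.} By the marginal equations, both potentials have oscillation at most $2t\|c_1\|_\infty$. Hence
$|\iota_t|\leq Ct$, and $k_t\geq\alpha$ for some $\alpha\in(0,1)$ not depending on $t$. This gives (e), with $O$ the whole
space. We may write $k_t=\alpha+(1-\alpha)k_t'$, with $k_t'$ the density of a coupling. Thus $K_t$ and $K_t^*$ contract
centered functions by a factor $1-\alpha$, in $L^2$ and in $L^\infty$. By convexity and data processing, we also get
$\KL(\Pi_t^{(3)}|P_1)\leq(1-\alpha)I_t$, whence (c).

The conditional means of $\iota_t$ under $\Pi_t$ are the integrals of $\iota_te^{\iota_t}-e^{\iota_t}+1$ in one
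variable, and this function is comparable to $\iota_t^2$. They thus belong to $[0,Ct^2]$. The system
$u_t+K_tv_t=\E[\iota_t|x]-I_t$, $K_t^*u_t+v_t=\E[\iota_t|y]-I_t$ therefore has a unique centered solution, bounded by
$Ct^2$, whence (a). The lower bounds in (b) follow from $\Box\iota_t=\Box\iota_t^\circ=-t\Box c_1$. The upper bounds follow from
(a) and from $-\int\iota_t\dd P_1=\int(e^{\iota_t}-1-\iota_t)\dd P_1$.

For (d), we use Mossel-Oleszkiewicz-Sen \cite[Corollary 1.11]{mos}: the operator $T\psi=(1-\alpha)\psi+\alpha\int\psi\,\dd\nu_1$
satisfies $\|T\psi\|_q\geq\|\psi\|_p$ for $\psi>0$, if $q<p<1$ and $(1-p)/(1-q)\geq1-\alpha$. (This extends from finite
spaces by approximation.) We take $p=1-\sqrt{1-\alpha}$ and $q=p/(p-1)<0$. Since $K_t=K_t'T$, Jensen's inequality gives
$\|K_t\psi\|_q\geq\|T\psi\|_q$, and the reverse H\"older inequality gives (d) for $\e\leq p$.

\vip
{\it The Gaussian case.} Here $\Pi_t$ is Gaussian with correlation $\rho$, where $\rho/(1-\rho^2)=2t$, so that $\rho$ is
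comparable to $t$ and bounded away from $1$. Direct computations give
\begin{gather}
\iota_t=I_t+\frac{2\rho xy-\rho^2(x^2+y^2)}{2(1-\rho^2)},\qquad I_t=-\frac12\log(1-\rho^2),\qquad
u_t(x)=v_t(x)=\frac{\rho^2(x^2-1)}{2(1+\rho^2)},\label{g1}\\
\sigma_t^2=\frac{\rho^2}{1+\rho^2},\qquad\int(u_t+v_t)^2\dd\Pi_t=\rho^2\sigma_t^2.\label{g2}
\end{gather}
Since $k_t\in L^p(P_1)$ when $(p-1)\rho<1$, (a) and (b) follow. So does (e), with $O=[-1,1]^2$. The norm in (c) is $\rho$,
and $\KL(\Pi_t^{(3)}|P_1)=-\frac12\log(1-\rho^6)\leq\rho^4I_t$. Finally, (d) with $\e\leq1-\rho$ is the reverse
hypercontractive inequality of Borell \cite{bo}.
\end{proof}

By (b), $\sigma^2$, $\sum_it_i^2$ and $\log N$ are comparable. We will use Bernstein's inequality in the following form: if
$Z_i$ are independent with $\E[e^{\e|Z_i|/t_i}]\leq C$, then for $z\geq0$,
\begin{equation}\label{bern}
\PP\Big(\Big|\sum_i(Z_i-\E[Z_i])\Big|>z\Big)\leq2\exp\Big(-\e'\min\Big\{\frac{z^2}{\sum_it_i^2},z\Big\}\Big),
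\end{equation}
with $\e'>0$ depending on $\e,C,\theta_0$. By (a), it applies to $\iota_{t_i}$ and $u_{t_i}+v_{t_i}$ under any laws whose densities
are bounded in $L^2(P_1)$, such as $P_1$, $\Pi_{t_i}$ and $\Pi^{(3)}_{t_i}$.

\vip
Let $K_t(\tau)$ be the operator with kernel $k_te^{\ii\tau\iota_t^\circ}$ and $K(\tau)=\bigotimes_iK_{t_i}(\tau)$.
The next lemma says that $\iota^\circ$ is nearly Gaussian, even after restricting $\Pi$ to an arbitrary product set.

\begin{lem}\label{op}
(a) For each $\tau_0$, there is $\e(\tau_0)>0$ such that $\|K(\tau)\|\leq e^{-\e(\tau_0)\tau^2\sigma^2}$ for $|\tau|\leq\tau_0$.

(b) For $|\tau|\leq\sigma^{-1/2}$, we have $\|K(\tau)-e^{-\tau^2\sigma^2/2}K(0)\|\leq C|\tau|(1+\tau^2\sigma^2)$.
\end{lem}

\begin{proof}
(a) Let $\varphi,\psi$ be unit vectors with $\langle\varphi,K_t(\tau)\psi\rangle=1-\delta\in[0,1]$. Then
$\int|\varphi-e^{\ii\tau\iota_t^\circ}\psi|^2\dd\Pi_t=2\delta$. Also, $\langle|\varphi|,K_t|\psi|\rangle\geq1-\delta$, so by
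Lemma \ref{one}-(c), $|\varphi|$ and $|\psi|$ are within $C\sqrt\delta$ of $1$ in $L^2$. The phases $\hat\varphi,\hat\psi$ of
$\varphi,\psi$ thus satisfy $\int_O|\hat\varphi-e^{\ii\tau\iota_t^\circ}\hat\psi|^2\dd P_1\leq C\delta$. The phases cancel
along a $4$-cycle, and we get
$$
\int|1-e^{\ii\tau t\Box c_1}|^2\dd P_1(\cdot|O)^{\otimes2}\leq C\delta.
$$
By Lemma \ref{one}-(e), the left-hand side divided by $(\tau t)^2$ extends to a continuous positive function of $\tau t\in\rr$.
Hence $\|K_t(\tau)\|\leq1-\e(\tau_0)\tau^2t^2$. The norm of a tensor product is the product of the norms.

\vip
(b) We write the operators as $2\times2$ block matrices, separating the constants from the centered functions. By
Lemma \ref{one}-(a), the kernel $k_t|\iota_t^\circ|^l$ has Hilbert-Schmidt norm at most $Ct^l$ for $l\leq3$. Recall that the
conditional means of $\iota_t^\circ$ vanish. By Taylor's formula, for some constant $r<1$, the blocks of $K_t(\tau)$ and of
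$B_t=\partial_\tau K_t(\tau)+\tau\sigma_t^2K_t(\tau)$ are bounded in norm by the entries of
$$
\begin{pmatrix}1&C\tau^2t^2\\C\tau^2t^2&r^3\end{pmatrix}\qquad\hbox{and}\qquad
C\begin{pmatrix}\tau^2t^3&|\tau|t^2\\|\tau|t^2&t\end{pmatrix}
$$
respectively. Let $T_r$ be the operator which fixes the constants and multiplies centered functions by $r$. Then
$\|T_r^{-1}K_t(\tau)T_r^{-1}\|\leq1+C\tau^4t^4$, and $\prod_i(1+C\tau^4t_i^4)\leq C$ because $\tau^4\sigma^2\leq1$.

Let $\varphi\in L^2(\mu)$ and $\psi\in L^2(\nu)$ be unit vectors. Let $p_i$ and $q_i$ be the norms of the projections of
$T_r^{\otimes d}\varphi$ and $T_r^{\otimes d}\psi$ on the functions centered in the $i$-th variable. Decomposing according to
the set of centered variables, we see that $\sum_ip_i^2$ and $\sum_iq_i^2$ are at most $\sup_l lr^{2l}\leq C$.
Put $y(\tau)=\langle\varphi,K(\tau)\psi\rangle$. Then $y'+\tau\sigma^2y$ is the sum over $i$ of the terms obtained by replacing the
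$i$-th factor by $B_{t_i}$. Factoring out $T_r^{\otimes d}$ on both sides,
$$
|y'(\tau)+\tau\sigma^2y(\tau)|\leq C\sum_i\big(\tau^2t_i^3+|\tau|t_i^2(p_i+q_i)+t_ip_iq_i\big)\leq C(1+\tau^2\sigma^2).
$$
It remains to integrate this differential inequality.
\end{proof}

We now introduce the reduced cost $w$ and two measures $R$ and $\Gamma$:
$$
\lambda=\log\sigma,\quad \ell=\frac12\log(2\pi\sigma^2),\quad w=\log N-\ell-\iota,\quad R=NP=e^{w+\ell}\Pi,\quad
\Gamma=e^{-(u+v)^2/(2\sigma^2)}\Pi.
$$
For $\varphi: \XX\to[0,1]$ and $\psi:\YY\to[0,1]$, we write $R_r(\varphi,\psi)=\int\varphi\psi\ind_{\{w\leq r\}}\dd R$ and
$\Gamma(\varphi,\psi)=\int\varphi\psi\,\dd\Gamma$.

\begin{prop}\label{llt}
The following points hold uniformly in $\varphi,\psi$.

(a) $R_r(1,1)\leq Ce^r$ for all $r\in\rr$.

(b) $R_r(\varphi,\psi)=e^r\Gamma(\varphi,\psi)+o(1)$ for each fixed $r\in\rr$.

(c) $\Gamma(\varphi,\psi)\leq Ce^{-r}R_r(\varphi,\psi)+Ce^{-\lambda/2}$ for all $r\in[0,\lambda]$.

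(d) If $\Gamma(\varphi,\psi)\leq e^{-r}$ with $r\geq0$, then $\int\varphi\,\dd\mu\int\psi\,\dd\nu\leq Ce^{-\e\sqrt r}$.
\end{prop}

\begin{proof}
Call $h:\rr\to\rr$ admissible if it is continuous, if $\int(1+|t|)|h(t)|\dd t<\infty$ and if
$\hat h(\tau)=\int e^{\ii\tau t}h(t)\dd t$ has compact support. By Fourier inversion,
$$
\int\varphi\psi\,h(w-r)\,\dd\Pi=\frac1{2\pi}\int\hat h(\tau)e^{\ii\tau(r+\ell+I-\log N)}
\Big(\int\varphi e^{\ii\tau u}\,K(\tau)[\psi e^{\ii\tau v}]\,\dd\mu\Big)\dd\tau.
$$
By Lemma \ref{op}-(a), this is at most $C_h/\sigma$ for all $r$, and the part $|\tau|>\lambda/\sigma$ contributes at most
$C_h\sigma^{-2}$. Suppose that $|r|\leq\lambda$. For $|\tau|\leq\lambda/\sigma$, we may replace
$\hat h(\tau)e^{\ii\tau(r+\ell+I-\log N)}K(\tau)$ by $\hat h(0)e^{-\tau^2\sigma^2/2}K(0)$, with an error at most
$C_h\lambda^3/\sigma$, by Lemma \ref{op}-(b). Computing the Gaussian integral, we obtain
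\begin{equation}\label{band}
\Big|e^\ell\int\varphi\psi\,h(w-r)\,\dd\Pi-\Gamma(\varphi,\psi)\int h\Big|\leq C_h\lambda^4/\sigma\leq C_he^{-\lambda/2}.
\end{equation}
Any compactly supported Riemann integrable function lies between two admissible functions with arbitrarily close integrals.
(Bound it by continuous functions with compact support, convolve them with an admissible Schwartz approximate identity, and add
or subtract a small multiple of a positive admissible function comparable to $(1+t^4)^{-1}$.)

Choosing $h\geq\ind_{[-1,0]}$ gives $\Pi(r-1\leq w\leq r)\leq C/\sigma$ for all $r$, and (a) follows by summation. Choosing
$h\leq\ind_{[-1,0]}$ with $\int h>0$ in \eqref{band} gives (c). For (b), we bound $t\mapsto e^t\ind_{[-T,0]}(t)$ from both
sides and use (a) to let $T\to\infty$.

Finally, Lemma \ref{one}-(d) extends to $\Pi$ by induction on $d$. With \eqref{bern}, this gives
$$
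\Big(\int\varphi\,\dd\mu\int\psi\,\dd\nu\Big)^{1/\e}\leq\int\varphi\psi\,\dd\Pi\leq e^{r/2}\Gamma(\varphi,\psi)
+\Pi(|u+v|>\sigma\sqrt r)\leq Ce^{-\e\sqrt r},
$$
whence (d).
\end{proof}

Proposition \ref{llt} is of no use on very small sets. To handle them, we need a coupling with exact marginals under which $w$
is much smaller than $\sigma$. We build it by correcting the fluctuations of $\iota$ as the coordinates are revealed.

\begin{lem}\label{steer}
Let $L=\lambda^4$. There is $\Pi^*\in\cH(\mu,\nu)$, absolutely continuous with respect to $P$, such that
$w\leq2L$ and $\dd\Pi^*/\dd P\leq Ne^{-L/3}$ outside a set of $\Pi^*$-measure at most $Ce^{-\e\lambda^2}$.
\end{lem}

\begin{proof}
Let $\kappa$ be the function obtained by centering $-c_1$ in each variable under $P_1(\cdot|O)$, extended by $0$ outside $O$,
and let $b=\int\kappa^2\dd P_1>0$. For $|r|\leq\e$, the measure $\Pi_{t,r}=(k_t+rt\kappa)P_1$ belongs to $\cH(\mu_1,\nu_1)$, and
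$$
\int\iota_t\dd\Pi_{t,r}=I_t+brt^2,\qquad\int\Big(\frac{\dd\Pi_{t,r}}{\dd\Pi_t}\Big)^2\dd\Pi_t\leq1+Cr^2t^2.
$$
Since the $t_i$ are bounded, we can split $\{1,\dots,d\}$ into blocks $B_1,\dots,B_J$, with $J\leq C\lambda$, in such a way that
$s_l=\sum_{i\in B_l}t_i^2$ is comparable to $2^{-l}\sigma^2$ and $s_J$ is comparable to $L$. We set $s_0=s_1$.

We generate the blocks one after the other. Let $Z_0=L$ and $Z_l=Z_{l-1}+\sum_{i\in B_l}(\iota_{t_i}(x_i,y_i)-I_{t_i})$.
Put $r_l=-Z_{l-1}/(bs_l)$ if $|Z_{l-1}|\leq\lambda\sqrt{s_{l-1}}$, and $r_l=0$ otherwise. Then $r_l^2s_l\leq C\lambda^2$, and in
particular $|r_l|\leq C/\lambda$. Given the past, we draw the pairs $(x_i,y_i)$, $i\in B_l$, independently with laws $\Pi_{t_i,r_l}$.
Their marginals do not depend on the past, so the resulting law $\Pi^*$ belongs to $\cH(\mu,\nu)$.

If $|Z_{l-1}|\leq\lambda\sqrt{s_{l-1}}$, which is true for $l=1$, then $Z_l$ is conditionally centered. By \eqref{bern}, we then have
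$|Z_l|\leq\lambda\sqrt{s_l}$ except with probability $2e^{-\e\lambda^2}$. Hence $|L+\iota-I|=|Z_J|\leq C\lambda^3$ except with
probability $2Je^{-\e\lambda^2}$. Next, by successive conditioning,
$\int(\dd\Pi^*/\dd\Pi)\dd\Pi^*\leq e^{C\lambda^2J}\leq e^{C\lambda^3}$. Thus $\dd\Pi^*/\dd\Pi\leq e^{L/2}$ except with probability
$e^{-L/3}$. These two bounds imply the result.
\end{proof}

\section{Conclusion for independent coordinates}\label{concprod}

We denote by $\epsilon(T)$ any quantity which tends to $0$ as $T\to\infty$, uniformly in $N$, $d$, $(a_i)$ and $\theta$. The terms
$o(1)$ may depend on $T$. We say that $\beta$ is an upper quartile of a function $f$ if the sets $\{f\geq\beta\}$ and $\{f\leq\beta\}$ have
probabilities at least $1/4$ and $3/4$.

\begin{lem}\label{pot}
For all bounded $f,g$,
\begin{equation}\label{weak}
\int f\dd\mu+\int g\,\dd\nu-\int e^{f+g}\dd\Gamma\leq\Delta-1.
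\end{equation}
For all $T\geq1$, there are $f,g$ with values in $[-2T,T]$ such that $\int f\dd\mu+\int g\,\dd\nu\geq\Delta-\epsilon(T)$ and
$\int e^{f+g}\dd\Gamma\leq1+e^{-T}$.
\end{lem}

\begin{proof}
By definition, $\Delta$ is the minimum of $\int\log(\dd\Pi'/\dd\Gamma)\dd\Pi'$ over $\cH(\mu,\nu)$. Thus \eqref{weak} follows from the
inequality $ab\leq e^a+b\log b-b$. Since $\log(\dd\Gamma/\dd P)\in L^1(P)$, the minimizer is of the form $e^{f_*+g_*}\Gamma$ with $f_*,g_*$ integrable, see
\cite[Theorem 2.1]{n}, and $\Delta=\int f_*\dd\mu+\int g_*\dd\nu$.

Adding opposite constants, we may assume that $f_*$ and $g_*$ have a common upper quartile $\beta$. For $r\geq0$, we have
$e^r\Gamma(f_*>r-\beta,g_*\geq\beta)\leq1$, so that $\mu(f_*>r-\beta)\leq Ce^{-\e\sqrt r}$ by Proposition \ref{llt}-(d). The same holds for
$g_*$. If $\beta<0$, we deduce that $\int f_*\dd\mu\leq\frac34\beta-\frac14\beta+C$, whence $0\leq\Delta\leq\beta+C$. In any case
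$\beta\geq-C$, so that $\int(f_*-T)_+\dd\mu+\int(g_*-T)_+\dd\nu\leq\epsilon(T)$. We take for $f,g$ the projections of $f_*,g_*$ on $[-2T,T]$.
\end{proof}

We fix $j\in\{0,1,2\}$ and $\e_1>0$. We put $S=\e_1\log N$ and $\tilde w=(-S)\lor(w\land S)$. We extend $R$ and $\Gamma$ to the variables
$(x,\xi,y,\zeta)$ by taking their product with the law of $(\xi,\zeta)$. We call $\hat\mu$ the probability measure with density $\xi$ with
respect to the law of $(X,\xi)$, and define $\hat\nu$ similarly. By Lemma \ref{dual},
\begin{equation}\label{Jstar}
J_*:=2S\,\cL_N^{(j)}\Big(\frac{\tilde w+S}{2S}\Big)-S
=\max_{F,G\leq S/2}\Big\{\int F\dd\hat\mu+\int G\,\dd\hat\nu-\int(F+G-\tilde w)_+\dd R\Big\}.
\end{equation}

\begin{prop}\label{val}
It holds that $J_*=\Delta+j(1-\gamma)-1+o(1)$.
\end{prop}

\begin{proof}
Euler's constant comes from the identity $\E[\xi\log\xi+\zeta\log\zeta]=j(1-\gamma)$.

\vip
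{\it Step 1.} For fixed $T$, uniformly in $F,G\leq T$,
\begin{equation}\label{expo}
\int(F+G-\tilde w)_+\dd R=\int e^{F+G}\dd\Gamma+o(1).
\end{equation}
Indeed, by Proposition \ref{llt}-(a), truncating $F,G$ from below at $-T'$ and rounding them down to a grid of mesh $1/T'$ changes both
integrals by at most $C(e^{T-T'}+e^{2T}/T')$. We may thus assume that $F,G$ take values in a fixed finite set. On a product of two level sets
where $F+G=b$, the left-hand side is $\int_{-S}^bR_r(\varphi,\psi)\dd r$, where $\varphi,\psi$ are the indicator functions of these sets
averaged over $\xi,\zeta$. This is $e^b\Gamma(\varphi,\psi)+o(1)$ by Proposition \ref{llt}-(a)-(b) and dominated convergence.

\vip
{\it Step 2: lower bound.} With $f,g$ from Lemma \ref{pot}, we take $F=f+T\land\log\xi$ and $G=g+T\land\log\zeta$. Then
$\int e^{F+G}\dd\Gamma\leq1+e^{-T}$, and \eqref{expo} gives $J_*\geq\Delta+j(1-\gamma)-1-\epsilon(T)-o(1)$. In particular, $J_*\geq-C$.

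\vip
{\it Step 3: tails of a maximizer.} Let $(F,G)$ be a maximizer in \eqref{Jstar}. Decreasing $F$ infinitesimally on a set $B$ shows that
$\int\ind_B\ind_{\{\tilde w<F+G\}}\dd R\leq\hat\mu(B)\leq1$, and similarly for $G$. We now add opposite constants to $F$ and $G$ so that they
have a common upper quartile $\beta$ under $\hat\mu$ and $\hat\nu$. We still have $F+G\leq S$.

Let $r\in[0,\lambda]$, $\varphi(x)=\PP(F(x,\xi)>r-\beta)$ and $\psi(y)=\PP(G(y,\zeta)\geq\beta)$. We have just seen that $R_r(\varphi,\psi)\leq1$,
so that $\Gamma(\varphi,\psi)\leq Ce^{-r/2}$ by Proposition \ref{llt}-(c). By the Cauchy-Schwarz inequality, $\hat\mu(B)^2\leq2\PP((X,\xi)\in B)$ for
all $B$, and similarly for $\hat\nu$. In particular $\int\psi\,\dd\nu\geq1/32$. Proposition \ref{llt}-(d) now gives, for all $r\geq0$,
\begin{equation}\label{tail}
\PP(F(X,\xi)>r-\beta)+\hat\mu(F>r-\beta)\leq Ce^{-\e\sqrt{r\land\lambda}},
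\end{equation}
and the same holds for $G$.

\vip
{\it Step 4: truncation.} Let $\hat\Pi\in\cH(\hat\mu,\hat\nu)$ be the product of $\Pi^*$, see Lemma \ref{steer}, with the size-biased laws of
$\xi$ and $\zeta$. Outside a set of $\hat\Pi$-measure at most $Ce^{-\e\lambda^2}$, we have $\xi,\zeta\leq L$, $\tilde w\leq2L$ and
$\dd\hat\Pi/\dd R\leq\delta:=L^2e^{-L/3}$. Since $F+G\leq S$ and $Se^{-\e\lambda^2}\to0$,
$$
\int F\dd\hat\mu+\int G\,\dd\hat\nu\leq\int(F+G)\land(2L)\,\dd\hat\Pi+\delta\int(F+G-\tilde w)_+\dd R+o(1).
$$
For $T\geq0\lor(-\beta)$, let $F_T,G_T$ be the projections of $F,G$ on $[-T,T]$. We have
$$
(F+G)\land(2L)\leq F_T+G_T+(F-T)_+\land(2L)+(G-T)_+\land(2L),
$$
because $F\leq F_T+(F-T)_+$, the same holds for $G$, and $F_T+G_T\geq0$ as soon as $F>T$ or $G>T$. We integrate, using \eqref{tail} and
$Le^{-\e\sqrt\lambda}\to0$, and find
\begin{equation}\label{clip}
J_*\leq\int F_T\dd\hat\mu+\int G_T\dd\hat\nu-(1-\delta)\int(F+G-\tilde w)_+\dd R+C\int_{T+\beta}^\infty e^{-\e\sqrt r}\dd r+o(1),
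\end{equation}
where this $o(1)$ does not depend on $T$. If $\beta<0$, the choice $T=-\beta$ gives $J_*\leq\beta+C$. Hence $\beta\geq-C$ by Step 2.

\vip
{\it Step 5: upper bound.} We now fix a large $T$. By \eqref{expo}, the integral against $R$ in \eqref{clip} is at least
$\int e^{F\land T+G\land T}\dd\Gamma-o(1)$. Moreover, $e^{F_T+G_T}\leq e^{F\land T+G\land T}+e^{F_T-T}+e^{G_T-T}$. Since $\Gamma\leq\Pi$,
\eqref{tail} gives
$$
\int e^{F_T-T}\dd\Gamma\leq e^{-T/2}+\PP(F(X,\xi)>T/2)\leq\epsilon(T)+o(1),
$$
and the same holds for $G$. Therefore
$$
J_*\leq\int F_T\dd\hat\mu+\int G_T\dd\hat\nu-\int e^{F_T+G_T}\dd\Gamma+\epsilon(T)+o(1).
$$
Put $f(x)=\log\E[e^{F_T(x,\xi)}]$ and $g(y)=\log\E[e^{G_T(y,\zeta)}]$. The last integral equals $\int e^{f+g}\dd\Gamma$. By Jensen's inequality,
$\E[\xi F_T(x,\xi)]\leq f(x)+\E[\xi\log\xi]$, and similarly for $G_T$. By \eqref{weak}, $J_*\leq\Delta+j(1-\gamma)-1+\epsilon(T)+o(1)$.
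We let $N\to\infty$ and then $T\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{prod}]
The function $\theta c-w$ is the sum of an integrable function of $x$ and an integrable function of $y$. Computing its mean under $\Pi$, we get
$$
\theta\,\cE_N^{(j)}(c)=\cE_N^{(j)}(w)+\theta\int c\,\dd\Pi+I-\log N+\ell.
$$
We thus have to show that $\cE_N^{(j)}(w)=\Delta_j+o(1)$, where $\Delta_j=\Delta+j(1-\gamma)-1$. In the three cases, the admissible couplings
have density at most $N$ with respect to the product of their marginals. Hence, for any two integrable costs,
\begin{equation}\label{lip}
|\cE_N^{(j)}(w')-\cE_N^{(j)}(w'')|\leq\int|w'-w''|\,\dd R.
\end{equation}

{\it Step 1.} We apply Theorem \ref{mr}, or Lemma \ref{dual} if $j=0$, to the cost $(\tilde w+S)/(2S)$. Here $A=\ind_{\{w<S\}}$, and
$NA\leq e^{\ell+S}e^\iota$. We may therefore take $V=e^{\ell+S}$. Using the same inequality on three edges of a $4$-cycle, we may take any
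$$
Q\geq V^3\,\Pi^{(3)}(\iota>\log N-\ell-S),\qquad\hbox{where}\quad\Pi^{(3)}=\bigotimes_i\Pi^{(3)}_{t_i}.
$$
By Lemma \ref{one}-(c) and \eqref{bern}, and since $\ell=o(\log N)$, this probability is at most $N^{-\e}$ for all small enough $\e_1$, with $\e$ not
depending on $\e_1$. Thus, for all small enough $\e_1$, the errors in Theorem \ref{mr} are bounded by a negative power of $N$, and are $o(1/S)$.
By \eqref{lip} and Proposition \ref{llt}-(a), replacing $\tilde w$ by $w\land S$ costs at most $Ce^{-S}$. Setting $e(s)=\cE_N^{(j)}(w\land s)$, we conclude from
Proposition \ref{val}, used with $\e_1$ and $\e_1/2$, that
$$
e(S)=\Delta_j+o(1)\qquad\hbox{and}\qquad e(S/2)=\Delta_j+o(1).
$$

{\it Step 2.} The function $e$ is nondecreasing and concave, because $s\mapsto w\land s$ is. Hence, for any fixed $C_1\geq\e_1$,
$$
0\leq e(C_1\log N)-e(S)\leq\frac{2C_1}{\e_1}\big(e(S)-e(S/2)\big)=o(1).
$$
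Finally, $\int w\,\dd P\leq C\log N$ by Lemma \ref{one}-(b). By \eqref{bern}, $N\int(w-C_1\log N)_+\dd P\to0$ if $C_1$ is large enough, so that
$\cE_N^{(j)}(w)=e(C_1\log N)+o(1)$ by \eqref{lip}. This proves the expansion.

\vip
For the last assertion, we use the case $j=0$ with the same $\theta$, replacing $N$ by $e^{\gamma-1}N$ or $e^{2\gamma-2}N$. This is allowed because
$2(1-\gamma)<1$.
\end{proof}

\section{The case of Gaussian measures}\label{concgauss}

\begin{proof}[Proof of Corollary \ref{gauss}]
Write $\Sigma^{1/2}(\Sigma')^{1/2}=\Omega\,{\rm diag}(a_i)\,(\Omega')^*$ with $\Omega,\Omega'$ orthogonal, and let $b,b'$ be the means of $\mu,\nu$.
These measures are the images of $\cN(0,I_d)$ by $x\mapsto b+\Sigma^{1/2}\Omega x$ and $y\mapsto b'+(\Sigma')^{1/2}\Omega'y$. In these variables, the quadratic
cost is $\sum_ia_i(x_i-y_i)^2$ plus a function of $x$ and a function of $y$. The means of these two functions add up to $\cT_2(\mu,\nu)$, as the coupling
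$x=y$ shows. The expansions and the bound on $\Delta$ follow from Theorem \ref{prod}, \eqref{Delta}, \eqref{g1} and \eqref{g2}.

\vip
Assume now that $\rho_i=\rho$ for all $i$. Then $d\to\infty$, and we may suppose that $\rho$ converges to some $\bar\rho\in[0,\rho_0]$. With
$U=(|x|^2-d)/\sqrt{2d}$ and $U'=(|y|^2-d)/\sqrt{2d}$, we have
$$
\frac{(u+v)^2}{2\sigma^2}=\frac{\rho^2(U+U')^2}{4(1+\rho^2)}.
$$
By Lemma \ref{pot}, $\Delta-1$ is within $\epsilon(T)$ of the supremum of the left-hand side of \eqref{weak} over $|f|,|g|\leq2T$. By concavity and invariance
under simultaneous rotations, we may take $f$ and $g$ to be functions of $U$ and $U'$.

Under $\Pi$, we can write $y=\rho x+\sqrt{1-\rho^2}z$, with $z$ standard Gaussian and independent of $x$. Thus $(U,U')$ is a linear function of
$d^{-1/2}(|x|^2-d,\,x\cdot z,\,|z|^2-d)$. This vector has a density for $d\geq2$, so it converges in total variation by Prokhorov's central limit theorem.
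Hence the law of $(U,U')$ converges in total variation to $\cN_{\bar\rho^2}$, where $\cN_r$ is the centered Gaussian law on $\rr^2$ with unit variances and
correlation $r$. Letting $N\to\infty$ and then $T\to\infty$, and using the same duality for the limit problem, we find that $\Delta$ tends to
$$
\min_{\Pi'\in\cH(\cN(0,1),\cN(0,1))}\Big\{\KL(\Pi'|\cN_{\bar\rho^2})+\frac{\bar\rho^2}{4(1+\bar\rho^2)}\int(U+U')^2\dd\Pi'\Big\}.
$$
For a given correlation $r$, the minimum is attained at $\Pi'=\cN_r$, and equals
$$
\frac12\log\frac{1-\bar\rho^4}{1-r^2}+\frac{\bar\rho^2(1-r)}{2(1-\bar\rho^2)}.
$$
Minimizing in $r$ gives $\Delta_*(\bar\rho)$, and $\Delta_*$ is continuous. This completes the proof. Formula \eqref{ex} is the case $\mu=\nu=\cN(0,I_d)$.
\end{proof}

\end{document}
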